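# SEED SWITCHING IN RESTARTED SHIFTED GMRES: SHARP CONDITIONS FOR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarted shifted GMRES minimizes the residual of one seed system and keeps all other residuals colinear to it. For positive real matrices and real shifts, Frommer and Glässner showed that one suitable seed makes every system converge. For complex shifts it is common to choose, at each restart, the system with the largest residual as the new seed. We determine how far this extends the convergence theory, in exact arithmetic and for every fixed restart length. The rule converges if the negated shifts are seen from every point of the field of values under an acute angle. For each larger bound on the angle, we construct two positive real systems on which both residuals diverge. For Hermitian positive definite matrices with shifts $\pm i\tau$ we find a sharp constant $\tau_*=3.0455\ldots$. The rule converges if $\tau/\lambda_{\min}<\tau_*$. For every larger ratio there are problems on which no sequence of seeds makes both residuals converge.

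**Key words.** shifted systems, restarted GMRES, seed switching, field of values, complex shifts

**AMS subject classifications.** 65F10, 15A60

## 1. Introduction.

Given $A\in\mathbf C^{n\times n}$ and shifts $\alpha_1,\dots,\alpha_N\in\mathbf C$, we wish to solve

$$A_lx_l=b,\qquad A_l=A+\alpha_lI,\qquad l=1,\dots,N. \tag{1}$$

As long as the residuals are colinear, one Krylov subspace $K_k(A,r)=\operatorname{span}\{r,Ar,\dots,A^{k-1}r\}$ serves all these systems. Frommer and Glässner [5] preserve colinearity across restarts by applying GMRES($k$) [10] to one *seed* system and forcing the other residuals to be multiples of the seed residual. Their Theorem 3.3 states that all systems converge, for every $k$, if the seed matrix is positive real and the other matrices arise from it by positive real shifts. Quantitative versions, with applications to matrix functions, are given in [6].

Outside this setting the other systems may fail to converge; see the experiments in [11] and [3]. The usual remedy is to change the seed. Seed switching was introduced for a short recurrence method in [12], and related recursive strategies appear in [13, 14]. In restarted methods one often takes as the next seed the system with the largest residual; see [15, section 3.1] and the references there. We are not aware of a convergence theorem for this rule that goes beyond the situation of [5], nor of a proof that it can fail. The impossibility result in [14] concerns a different question, the existence of colinear residuals in augmented spaces.

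It is natural to hope that seed switching extends the theorem of [5] to all families of positive real matrices $A_l$, since GMRES($k$) converges for each of them separately. We show that it does not, and we locate the limit. Let

$$F(A)=\{\langle Ax,x\rangle : \|x\|=1\}$$

be the field of values, put $s_l=-\alpha_l$, and assume $s_l\notin F(A)$ for all $l$. The relevant quantity is the *visual angle*

$$\Theta=\max_{z\in F(A)}\ \max_{l,l'}\ \angle(z-s_l,\,z-s_{l'})\in[0,\pi]. \tag{2}$$

The following results hold in exact arithmetic for every fixed $k\ge1$.

* If $\Theta<\pi/2$, the largest residual rule makes all systems converge geometrically. The matrix need not be normal and $N$ is arbitrary (Theorem 3.4).
* No larger constant can replace $\pi/2$, even for two normal positive real matrices of order $k+2$ (Theorem 4.1).
* For Hermitian positive definite $A$ with shifts $\pm i\tau$, the rule converges if $\tau<\tau_*\lambda_{\min}$, where $\tau_*=3.0455\ldots$. For every larger ratio $\tau/\lambda_{\min}$ there are examples in which the product of the two residual norms diverges for *every* sequence of seeds (Theorem 5.1).

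The borderline cases $\Theta=\pi/2$ and $\tau=\tau_*\lambda_{\min}$ are not treated. Section 2 describes the method, and the three results are proved in sections 3, 4, and 5.

## 2. Shifted GMRES with seed switching.

We use $\langle x,y\rangle=y^Hx$ and the Euclidean norm. A matrix is positive real if its field of values lies in the open right half-plane.

Let $r\ne0$ and $s\notin F(A)$. The *GMRES polynomial* for $r$ and $s$ is the polynomial $p$ of degree at most $k$ with $p(s)=1$ that minimizes the norm of $v=p(A)r$. If $v=0$, all systems can be solved exactly in $K_k(A,r)$. As in [5], we disregard this lucky breakdown; it does not occur in our examples. Then $K_{k+1}(A,r)$ has dimension $k+1$, and $p$ is determined by

$$\langle (A-sI)u,v\rangle=0\quad\text{for all }u\in K_k(A,r). \tag{3}$$

ALGORITHM 2.1. *Restarted shifted GMRES with seed switching.*

```
{ input: restart value k, initial guesses with nonzero colinear residuals }
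for j = 0, 1, ...
    choose a seed σ_j in {1, ..., N}
    perform k steps of GMRES on system σ_j
    update the other iterates so that all residuals are colinear
        (Algorithm 2.3 in [5])
```

Let $r_l^j$ be the residual of system $l$ after $j$ cycles, and let $p_j$ be the GMRES polynomial for $r^j_{\sigma_j}$ and $s_{\sigma_j}$. By [5, Lemma 2.1], the next iterate for system $l$ exists iff $p_j(s_l)\ne0$, and then

$$r_l^{j+1}=p_j(A)\,r_l^j\,/\,p_j(s_l). \tag{4}$$

The *largest residual rule* chooses a seed of maximal residual norm, taking the lowest index in case of a tie. Our convergence results need only the weaker condition

$$\|r^j_{\sigma_j}\|\ge\eta\max_l\|r_l^j\|\quad\text{for all }j,\ \text{with a fixed }\eta\in(0,1]. \tag{5}$$

Part (ii) of the next lemma is a geometric form of [5, Lemma 3.1].

LEMMA 2.1. *Let $p$ be the GMRES polynomial for $r$ and $s$, and let $v=p(A)r\neq0$.*

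(i) *The degree of $p$ is $k$, and $\langle (A-sI)A^kr,v\rangle\ne0$.*

(ii) *Every zero of $p$ has the form $\zeta=\theta+t(\theta-s)$ with $\theta\in F(A)$ and $t\ge0$. Moreover, $|\zeta-s|\le\|A-sI\|^2/\operatorname{dist}(s,F(A))$.*

*Proof.* The number $\langle(A-sI)v,v\rangle$ is nonzero. By (3), it equals $\langle (A-sI)A^kr,v\rangle$ times the coefficient of $z^k$ in $p$. This gives (i).

For (ii), write $v=(A-\zeta I)u$ with $u\in K_k(A,r)$, and put $\theta=\langle Au,u\rangle/\|u\|^2$. Then (3) yields

$$\zeta-s=\frac{\|(A-sI)u\|^2}{|\theta-s|^2\|u\|^2}\,(\theta-s).$$

The fraction is at least $1$ by the Cauchy–Schwarz inequality, and both assertions follow. □

In particular, if all $A_l$ are positive real, then $\operatorname{Re}\zeta\ge\operatorname{Re}\theta>\operatorname{Re}s_l$ for all $l$. In that case the iterates exist for every sequence of seeds.

## 3. Convergence.

A single cycle can increase the residuals of the systems other than the seed. We will show that, for every subfamily containing the seed, a certain weighted geometric mean of the residual norms decreases.

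The first lemma bounds the GMRES residual in terms of the zeros of its polynomial. Its proof extends $A$ from $K_k$ to $K_{k+1}$ with one prescribed eigenvalue, a device familiar from Radau-type Arnoldi methods [7].

LEMMA 3.1. *Let $\rho=\operatorname{dist}(c,F(A))>0$ and $|s-c|<\rho$. Let $\zeta_1,\dots,\zeta_k$ be the zeros of the GMRES polynomial for $r$ and $s$, and put $\psi(z)=\prod_m(z-\zeta_m)$. Then $|\zeta_m-c|\ge\rho$ for all $m$, and*

$$\|\psi(A)r\|^2\le\|r\|^2\prod_{m=1}^k\bigl(|\zeta_m-c|^2-\rho^2\bigr). \tag{6}$$

*Proof.* Fix $\rho'$ with $|s-c|<\rho'<\rho$. After a translation and a rotation of the complex plane, we may assume that $c=-\rho'$ and that the point of $F(A)$ nearest to $c$ is $\rho-\rho'$. Since $F(A)$ is convex, it lies in the half-plane $\operatorname{Re}z\ge\rho-\rho'>0$. Put $d=-\operatorname{Re}s$. From $|s+\rho'|<\rho'$ we get $d>0$ and $|s|^2<2\rho'd$. Lemma 2.1 gives $\operatorname{Re}\zeta_m\ge\rho-\rho'$, and hence $|\zeta_m-c|\ge\rho$.

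Let $\|r\|=1$ and $v=\psi(A)r$. Define a linear map $B$ on $K_{k+1}(A,r)$ by

$$Bu=Au\quad\text{for }u\in K_k(A,r),\qquad Bv=-\bar s\,v.$$

If we identify $K_{k+1}(A,r)$ with the polynomials of degree at most $k$, then $B$ is multiplication by $z$ modulo $(z+\bar s)\psi(z)$. Its eigenvalues are therefore $-\bar s,\zeta_1,\dots,\zeta_k$.

Let $y=u+tv$ with $u\in K_k(A,r)$ and $t\in\mathbf C$. By (3), $\langle Au,v\rangle=s\langle u,v\rangle$. The mixed terms in $\langle By,y\rangle$ thus add up to the purely imaginary number $\bar ts\langle u,v\rangle-t\bar s\langle v,u\rangle$, and

$$\operatorname{Re}\langle By,y\rangle=\operatorname{Re}\langle Au,u\rangle+d\,|t|^2\|v\|^2. \tag{7}$$

So $B$ is positive real, and so is $B^{-1}$.

Now take $y=B^{-1}r$. Reading $r=Au-\bar stv$ as an identity between polynomials and evaluating at $0$ gives $1=-\bar st\,\psi(0)$. We compute the trace of $B^{-1}$ in an orthonormal basis containing $r$ and use (7):

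$$\frac d{|s|^2}+\sum_m\operatorname{Re}\frac1{\zeta_m}=\operatorname{Re}\operatorname{tr}B^{-1}\ge\operatorname{Re}\langle B^{-1}r,r\rangle\ge\frac{d\,\|v\|^2}{|s|^2|\psi(0)|^2}.$$

Consequently,

$$\|v\|^2\le\Bigl(\prod_m|\zeta_m|^2\Bigr)\Bigl(1+\sum_m\frac{2\rho'\operatorname{Re}\zeta_m}{|\zeta_m|^2}\Bigr)\le\prod_m\bigl(|\zeta_m|^2+2\rho'\operatorname{Re}\zeta_m\bigr).$$

The last product equals $\prod_m(|\zeta_m-c|^2-\rho'^2)$. Letting $\rho'\to\rho$ proves (6). □

For a nonempty set $S\subseteq\{1,\dots,N\}$, consider the smallest closed disc containing the points $s_l$, $l\in S$. Call its center $c_S$ and its radius $R_S$. The center lies in the convex hull of those of the points that are on the boundary, since otherwise a small move of the center would reduce the radius. Hence there is a probability vector $\omega^S$ with

$$c_S=\sum_l\omega_l^Ss_l,\qquad \omega^S_l>0\ \Rightarrow\ l\in S\ \text{ and }\ |s_l-c_S|=R_S.$$

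LEMMA 3.2. *If $\Theta<\pi/2$, then $\rho_S:=\operatorname{dist}(c_S,F(A))>R_S$ for every $S$. Moreover,*

$$\prod_l|\zeta-s_l|^{2\omega_l^S}\ge|\zeta-c_S|^2-R_S^2\quad\text{whenever }|\zeta-c_S|>R_S. \tag{8}$$

*Proof.* We drop the index $S$. Suppose that a point of $F(A)$ lies in the disc, and make it the origin. Since $\Theta<\pi/2$, a rotation moves all $s_l$ into the open first quadrant. Then $c=x+iy$ with $x,y>0$ and $|c|\le R$.

The points $0$, $2x$, $2iy$ have distance $|c|$ from $c$. All other points of the closed triangle that they span have distance less than $R$ from $c$. Therefore each $s_l$ with $\omega_l>0$ lies outside this triangle, which means

$$\operatorname{Re}s_l/x+\operatorname{Im}s_l/y>2.$$

Averaging with the weights $\omega_l$ gives $2>2$, a contradiction.

For (8) we may assume $R>0$. Put $a=|\zeta-c|$. For $\omega_l>0$ we have $|\zeta-s_l|^2=a^2+R^2-2aR\xi_l$, where $|\xi_l|\le1$ and $\sum\omega_l\xi_l=0$. By concavity of the logarithm,

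$$\log|\zeta-s_l|^2\ge\tfrac{1+\xi_l}2\log(a-R)^2+\tfrac{1-\xi_l}2\log(a+R)^2.$$

Averaging gives (8). □

The next lemma passes from geometric means to the largest residual. It is the fluid limit argument used for longest-queue-first scheduling, where hypothesis (c) corresponds to "local pooling" [4]. We include the proof.

LEMMA 3.3. *Let $y^j\in\mathbf R^N$, $d^j=y^{j+1}-y^j$, and $\sigma_j\in\{1,\dots,N\}$. Assume that there are $C,\kappa>0$ and, for each nonempty $S\subseteq\{1,\dots,N\}$, a probability vector $\omega^S$ supported in $S$, such that for all $j$*

(a) $y^j_{\sigma_j}\ge\max_ly_l^j-C$,

(b) $|d_l^j-d_{l'}^j|\le C$ *for all* $l,l'$,

(c) $\omega^S\cdot d^j\le-\kappa$ *whenever* $\sigma_j\in S$.

*Then $\limsup_{j\to\infty}\max_ly_l^j/j\le-\kappa$.*

*Proof.* Add the same nonnegative number to all components of $d^j$, so that equality holds in (c) for some $S\ni\sigma_j$. This can only increase the $y^j$, and it preserves (a)–(c). Afterwards $|d^j_l|\le\kappa+C$.

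Let $J\to\infty$ along a sequence realizing the limit superior. The piecewise linear functions on $[0,1]$ with values $y^j/J$ at $j/J$ have a common Lipschitz constant. A subsequence therefore converges uniformly to a Lipschitz function $Y$ with $Y(0)=0$. Put $M=\max_lY_l$.

Let $t\in(0,1)$ be a point where $M$ and all $Y_l$ are differentiable, and let $S=\{l:Y_l(t)=M(t)\}$. For $l\in S$, the nonnegative function $M-Y_l$ vanishes at $t$, so $Y_l'(t)=M'(t)$. In a neighborhood of $t$, the remaining components stay below $M$ by a fixed margin. By (a), for large $J$ we have $\sigma_j\in S$ whenever $j/J$ is in this neighborhood. Now (c) gives

$$M'(t)=\omega^S\cdot Y'(t)\le-\kappa.$$

This holds for almost all $t$, so $M(1)\le-\kappa$. □

THEOREM 3.4. *Assume that $s_l\notin F(A)$ for all $l$ and that $\Theta<\pi/2$. Then there is $q\in(0,1)$, depending only on $A$ and the shifts, with the following property. For every $k$ and every choice of seeds satisfying (5), all iterates of Algorithm 2.1 exist, and*

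$$\limsup_{j\to\infty}\ \max_l\|r_l^j\|^{1/(jk)}\le q.$$

*Proof.* By Lemma 2.1, the zeros $\zeta_m$ of all polynomials $p_j$ lie in a bounded set that depends only on $A$ and the shifts. Lemmas 3.1 and 3.2 with $S=\{1,\dots,N\}$ show that $|\zeta_m-s_l|\ge\rho_S-R_S>0$ for all $l$. So the iterates exist. By (4), the numbers $y_l^j=\log\|r_l^j\|$ satisfy hypothesis (b) of Lemma 3.3, and (a) follows from (5).

Let $\sigma_j\in S$. Then $|s_{\sigma_j}-c_S|\le R_S<\rho_S$, and (4), (6), and (8) give

$$\prod_l\left(\frac{\|r_l^{j+1}\|}{\|r_l^j\|}\right)^{2\omega_l^S}\le\prod_{m=1}^k\frac{|\zeta_m-c_S|^2-\rho_S^2}{|\zeta_m-c_S|^2-R_S^2}.$$

The zeros are bounded, $\rho_S>R_S$, and there are finitely many $S$. Hence every factor on the right is at most some $q^2<1$ that depends only on $A$ and the shifts. Thus (c) holds with $\kappa=k\log(1/q)$, and Lemma 3.3 applies. □

The hypothesis passes to subfamilies, so converged systems may be removed during the iteration. It is also easy to check. If $\delta_l>0$ is the smallest eigenvalue of $(A_l+A_l^H)/2$, then for $z\in F(A)$

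$$\operatorname{Re}\bigl[(z+\alpha_l)\overline{(z+\alpha_{l'})}\bigr]\ge\delta_l\delta_{l'}-\tfrac14\bigl(\operatorname{Im}(\alpha_l-\alpha_{l'})\bigr)^2.$$

So Theorem 3.4 applies whenever $|\operatorname{Im}(\alpha_l-\alpha_{l'})|<2\sqrt{\delta_l\delta_{l'}}$ for all $l,l'$. This includes all positive real families with real shifts. The theorem also applies whenever all $F(A_l)$ lie in the open sector $|\arg z|<\pi/4$.

## 4. Divergence beyond the right angle.

We now show that the constants $\pi/2$ and $\pi/4$ are best possible for each $k$. The example has one shift much closer to the spectrum than the other. A single cycle with the distant seed does slight harm to the other system. The many cycles with the close seed that follow undo the progress of the first system before they have repaired this harm.

THEOREM 4.1. *Let $k\ge1$ and $0<\varphi\le\pi/6$. There are a normal matrix $A$ of order $k+2$, shifts $\alpha_1,\alpha_2$, and a vector $b$ such that*

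(i) *$F(A_1)$ and $F(A_2)$ lie in $\{z\neq0:|\arg z|\le\pi/4+\varphi\}$, so that both matrices are positive real and $\Theta\le\pi/2+2\varphi$;*

(ii) *with zero initial guesses and the largest residual rule, both residual norms in Algorithm 2.1 tend to infinity geometrically.*

*Divergence also occurs, without any ties, for $r_1^0=e^{D_0}b$, $r_2^0=b$, and all sufficiently small $D_0>0$.*

Put $c=\cos\varphi$ and $h=\sin\varphi\le1/2$. We work with diagonal matrices whose eigenvalues are nonzero and satisfy $|\arg z|\le\varphi$, and with

$$s_1=\varepsilon(h+ic),\qquad s_2=0,\qquad \varepsilon>0.$$

Since $\arg(-s_1)=-\pi/2-\varphi$, multiplying the matrix and the shifts by $e^{i\pi/4}$ gives (i). This rotation does not change the residuals. In particular, all iterates exist.

One eigenvalue will be $\lambda_0=\varepsilon^3$. The *weight* $w_m$ of an eigenvalue $\lambda_m$ is the squared modulus of the corresponding residual component, divided by that for $\lambda_0$. The GMRES polynomial $p$ depends on the residual only through these weights. Put $D=\log(\|r_1\|/\|r_2\|)$. By (4), one cycle

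* multiplies $w_m$ by $|p(\lambda_m)/p(\lambda_0)|^2$,
* adds $\log|p(s_2)/p(s_1)|$ to $D$,
* multiplies the $\lambda_0$-component of $r_2$ by $p(\lambda_0)/p(s_2)$.

A *round* consists of one cycle with seed 1, followed by $T-1$ cycles with seed 2. We begin with $k=1$.

LEMMA 4.2. *Let $k=1$ and $A=\operatorname{diag}(\lambda_0,e^{i\varphi},e^{-i\varphi})$, and write the weights of $e^{\pm i\varphi}$ as $\lambda_0W(1\pm a)/2$. For every sufficiently large $T$ there is a compact box $Q$ of parameters $(W,a,\varepsilon)$ such that rounds starting in $Q$ have the following properties.*

(A) *All weights remain positive and finite, and $D$ strictly increases in each of the last $T-1$ cycles.*

(B) *The $\lambda_0$-component of $r_2$ has larger modulus after the round than before.*

(C) *The changes of $W$, $a$, and $D$ over the round are continuous on $Q$. Each has strictly opposite signs on the two faces of $Q$ on which $W$, $a$, or $\varepsilon$, respectively, is extreme.*

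*Proof.* All implied constants depend only on $\varphi$, and $\varepsilon$ is small. With $\theta=c+iha$, the sums $\sum w_m$, $\sum w_m\lambda_m$, and $\sum w_m|\lambda_m|^2$ are

$$M_0=1+\lambda_0W,\qquad M_1=\lambda_0(1+W\theta),\qquad M_2=\lambda_0(\lambda_0+W).$$

By (3), the GMRES polynomial for the seed $s$ is a multiple of $1-uz$, where

$$u=\frac{\bar M_1-\bar sM_0}{M_2-\bar sM_1}. \tag{9}$$

We start the round with $h\le W\le6/h$ and $|a|\le1/4$.

*The first cycle.* For $s=s_1$, (9) gives $u=-\bar s_1(1+O(\varepsilon))/(\lambda_0W)$. Hence $|u|$ has exact order $\varepsilon^{-2}$, and

$$|1-ue^{\pm i\varphi}|^2=|u|^2(1+O(\varepsilon^2)),\qquad 1-u\lambda_0=1+\frac{\bar s_1}{W}+O(\varepsilon^2),\qquad 1-us_1=\frac{1+O(\varepsilon)}{\varepsilon W}.$$

After this cycle, $W$ has exact order $\varepsilon^{-4}$ and $|a|\le1/2$. The quantity $D$ has changed by $-\log(1/\varepsilon)+O(1)$. The logarithm of the modulus of the $\lambda_0$-component of $r_2$ has increased by at least $\varepsilon h^2/6-O(\varepsilon^2)$.

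*The other cycles.* Assume $W\ge h$ and $|a|\le1/2$, and put

$$\mu=\frac W{W+\lambda_0},\qquad d=\frac{1-\lambda_0c}{W+\lambda_0}>0.$$

For $s=0$, (9) gives $u=c+d-ih\mu a$, which is bounded. Moreover,

$$|1-ue^{\pm i\varphi}|^2=d^2+h^2(1\mp\mu a)^2>0.$$

The new parameters are therefore $W'=WP/|1-u\lambda_0|^2$ and $a'=a\tilde P/P$, where

$$P=d^2+h^2\bigl(1-\mu(2-\mu)a^2\bigr),\qquad \tilde P=d^2+h^2(1-2\mu+\mu^2a^2).$$

It follows that $W'=(1/W+\xi h^2W)(1+O(\varepsilon^3))$ with $3/4\le\xi\le1$. Using the arithmetic–geometric mean inequality and $h^2\le1/4$, we obtain

$$3h/2\le W'\le2/h+W/2. \tag{10}$$

Furthermore,

$$P-\tilde P=2\mu h^2(1-a^2)>0,\qquad P+\tilde P=2d^2+2h^2(1-\mu)(1-\mu a^2)>0.$$

So $|a'|\le|a|$, and the assumptions on $W$ and $a$ persist. By (10), $W\le5/h$ after $O(\log(1/\varepsilon))$ cycles. From then on $P$ is bounded and $P\pm\tilde P$ are bounded away from zero. Each further cycle thus multiplies $|a|$ by at most a constant less than $1$.

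Since $\operatorname{Re}(us_1)=\varepsilon h(c+d+c\mu a)\ge\varepsilon hc/2$, each of these cycles increases $D$ by

$$-\log|1-us_1|\in[C_1\varepsilon,\ C_2\varepsilon]$$

with constants $0<C_1\le C_2$. Each changes the logarithm of the modulus of the $\lambda_0$-component of $r_2$ by $O(\varepsilon^3)$.

*The box.* Take

$$Q=\Bigl[h,\frac6h\Bigr]\times\Bigl[-\frac14,\frac14\Bigr]\times\Bigl[\frac{\log T}{2C_2T},\ \frac{2\log T}{C_1T}\Bigr].$$

On $Q$ we have $\log(1/\varepsilon)=(1+o(1))\log T$ and $T\varepsilon^3=o(\varepsilon)$ as $T\to\infty$. This gives (A) and (B). For large $T$, the round ends with $3h/2\le W\le5/h$ and $|a|<1/4$, which proves (C) for $W$ and $a$. The change of $D$ is at most $(-\frac12+o(1))\log T$ on the lower $\varepsilon$-face and at least $(1-o(1))\log T$ on the upper one. Continuity is clear from the formulas. □

To increase the restart value, we add a distant eigenvalue that absorbs the additional zero.

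LEMMA 4.3. *Let $A$ be diagonal with $k+2$ distinct eigenvalues $\lambda_m$ and positive weights $w_m$, and let $s\notin F(A)$. Let $p$ be the GMRES polynomial of degree $k$, and put*

$$g=\sum_mw_m\lambda_m^k(\lambda_m-s)\overline{p(\lambda_m)}.$$

*Then $g\ne0$. Append an eigenvalue $\Lambda>0$ with weight $y\Lambda^{-(k+1)}$, $y>0$. Let $\hat p$ minimize the residual of the enlarged problem among polynomials of degree at most $k+1$ with $\hat p(s)=1$. Then*

$$\hat p\to p,\qquad y\,|\hat p(\Lambda)|\to|g|\qquad(\Lambda\to\infty),$$

*uniformly on compact sets of such data $(\lambda_m,w_m,s,y)$.*

*Proof.* Lemma 2.1(i) gives $g\neq0$. For uniformity it suffices to let the data converge while $\Lambda\to\infty$; then $p$ and $g$ converge as well. Comparison with $p(z)(\Lambda-z)/(\Lambda-s)$ shows that

$$\sum_mw_m|\hat p(\lambda_m)|^2+y\Lambda^{-(k+1)}|\hat p(\Lambda)|^2\le\sum_mw_m|p(\lambda_m)|^2+o(1).$$

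There are $k+2$ nodes $\lambda_m$, so the coefficients of $\hat p$ are bounded. Also $\hat p(\Lambda)=O(\Lambda^{(k+1)/2})$, so its coefficient of $z^{k+1}$ tends to zero. Every limit point of $\hat p$ thus has degree at most $k$, has value $1$ at $s$, and solves the original minimization problem. By uniqueness, $\hat p\to p$.

Finally, the orthogonality relation for the enlarged problem gives

$$\sum_mw_m\lambda_m^k(\lambda_m-s)\overline{\hat p(\lambda_m)}+y\,(1-s/\Lambda)\,\overline{\hat p(\Lambda)}=0,$$

which yields the second limit. □

*Proof of Theorem 4.1.* Fix a large *odd* $T$ in Lemma 4.2. We show by induction that (A)–(C) hold for every $k$, for a matrix of order $k+2$. The box has one additional coordinate for each appended eigenvalue, and (C) includes the change of that coordinate over the round.

Assume this for $k$ and a box $Q$. Append $\Lambda$ and the coordinate $y$ as in Lemma 4.3, and use the restart value $k+1$. As $\Lambda\to\infty$, the old weights evolve as before, up to errors that tend to zero. In each cycle the new coordinate becomes

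$$y'=y\left|\frac{\hat p(\Lambda)}{\hat p(\lambda_0)}\right|^2=\frac{|g|^2}{|p(\lambda_0)|^2}\cdot\frac1y+o(1).$$

Because $T$ is odd, a round maps $y$ to $G/y+o(1)$, where $G$ is a positive continuous function on $Q$. All these limits are uniform on $Q\times[y_-,y_+]$ for any $0<y_-<y_+$. Choose

$$y_-^2<\min G,\qquad y_+^2>\max G.$$

For large $\Lambda$, the change of $y$ is then positive on the face $y=y_-$ and negative on the face $y=y_+$. The strict inequalities in (A)–(C) persist by compactness. This completes the induction.

The Poincaré–Miranda theorem [8] states that a continuous map from a box in $\mathbf R^m$ to $\mathbf R^m$ has a zero if each component has opposite signs on the corresponding pair of opposite faces. By (C), there is thus a point of the box at which a round restores all weights and $D$. Use this point to define $A$, $s_1$, and $b$.

Let $D_0\ge0$ be smaller than the increase of $D$ in the last cycle of this round. By (A), $D$ is negative after cycles $1,\dots,T-1$, and it equals $D_0$ after cycle $T$. The largest residual rule therefore generates exactly this round, again and again, and there are no ties if $D_0>0$. By (B), every round multiplies both residual norms by the same constant greater than $1$. □

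Since neither residual becomes small, removing converged systems has no effect on this example once the tolerance is small enough.

## 5. Application to conjugate shifts.

Conjugate pairs of shifts arise from partial fraction expansions of real rational functions. Let $A$ be Hermitian positive definite with smallest eigenvalue $\lambda_{\min}$, and consider

$$(A+i\tau I)x_1=b,\qquad(A-i\tau I)x_2=b,\qquad\tau>0. \tag{11}$$

Both matrices are positive real, and $\Theta=2\arctan(\tau/\lambda_{\min})$. Theorem 3.4 covers $\tau<\lambda_{\min}$. For this class we can find the exact threshold, and beyond it *all* seed selection rules can fail on the same problem.

For $0<\varphi<\pi/2$ and $B>0$, define

$$f_\varphi(B)=(1+B)\,|1+Be^{2i\varphi}|.$$

Squaring shows that $f_\varphi(B)-1$ has the sign of $2\cos2\varphi+B+(2+B)/(1+B)^2$. The minimum of $B+(2+B)/(1+B)^2$ is attained when $1+B$ is the real root of $u^3=u+2$. Its value is $\gamma=1.6107\ldots$. Put

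$$\tau_*=\sqrt{\frac{2+\gamma}{2-\gamma}}=3.0455\ldots,$$

which corresponds to $\Theta\approx143.6^\circ$. If $\tan\varphi<\tau_*$, then $f_\varphi(B)>1$ for all $B>0$. If $\tan\varphi>\tau_*$, then $f_\varphi(B)<1$ for some $B$.

THEOREM 5.1. *Apply Algorithm 2.1 to (11) with any fixed $k\ge1$.*

(i) *Let $\tau<\tau_*\lambda_{\min}$. Then $\|r_1^j\|\,\|r_2^j\|\to0$ geometrically for every sequence of seeds. If the seeds satisfy (5), both residuals converge to zero geometrically.*

(ii) *Let $\delta>0$ and $\tau>\tau_*\delta$. There is a number $\Lambda=\Lambda(k,\tau,\delta)$ with the following property. Suppose that the spectrum of $A$ contains numbers $\lambda_0,\dots,\lambda_k$ with*

$$\lambda_0\le\delta,\qquad\lambda_1\ge\Lambda,\qquad\lambda_{m+1}\ge2\lambda_m\quad(1\le m<k).$$

*Then there is $b$ such that, with zero initial guesses, $\|r_1^j\|\,\|r_2^j\|\to\infty$ geometrically for every sequence of seeds. Under the largest residual rule, both residuals diverge.*

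*Proof of* (i). Choose $\delta<\lambda_{\min}$ with $\tau<\tau_*\delta$, and put $\varphi=\arctan(\tau/\delta)$. We use the norm

$$\|r\|_*=\langle(A-\delta I)^{-1}r,r\rangle^{1/2}.$$

Let $p$ be the GMRES polynomial for $r$ and $s=-i\tau$, so that $\arg(\delta-s)=\varphi$. The other seed is treated by complex conjugation.

By Lemma 2.1, each zero of $p$ satisfies $\zeta_m-\delta=(1+t)(\theta-\delta)+t(\delta-s)$ with $\theta\ge\lambda_{\min}$ and $t\ge0$. The numbers $a_m=(\delta-s)/(\zeta_m-\delta)$ therefore have arguments in $[0,\varphi]$. Their moduli lie in a fixed compact subset of $(0,\infty)$. We have

$$\frac{p(s)}{p(\delta)}=\prod_m(1+a_m),\qquad\frac{p(\bar s)}{p(\delta)}=\prod_m(1+a_me^{-2i\varphi}).$$

For $a=Be^{i(\varphi-\omega)}$ with $0\le\omega\le\varphi$,

$$|1+a|^2|1+ae^{-2i\varphi}|^2=(1+B^2)^2+4B(1+B^2)\cos\varphi\cos\omega+2B^2(\cos2\varphi+\cos2\omega).$$

This decreases in $\omega$, so it is at least $f_\varphi(B)^2>1$. Also $|1+a|^2\ge1+B^2$. By compactness there is $q\in(0,1)$, independent of $r$, such that

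$$|p(\delta)|\le q^k|p(s)|,\qquad|p(\delta)|^2\le q^k|p(s)p(\bar s)|. \tag{12}$$

Next we show that $v=p(A)r$ satisfies

$$\|v\|_*\le|p(\delta)|\,\|r\|_*. \tag{13}$$

Put $g(z)=(p(z)-p(\delta))/(z-\delta)$. The polynomial $g-g(s)p$ vanishes at $s$, so (3) gives $\langle g(A)r,v\rangle=g(s)\|v\|^2$. From $(A-\delta I)^{-1}v=p(\delta)(A-\delta I)^{-1}r+g(A)r$ we obtain

$$\|v\|_*^2\le|p(\delta)|\,\|r\|_*\|v\|_*-\|v\|^2\operatorname{Re}\frac{1-p(\delta)}{\delta-s}.$$

It thus suffices to prove $\operatorname{Re}(p(\delta)e^{-i\varphi})\le\cos\varphi$.

Each $\log(1+a_m)=\int_0^1a_m(1+ta_m)^{-1}dt$ has its argument in $[0,\varphi]$. Hence $p(\delta)=e^{-X-iY}$ with $0\le Y\le X\tan\varphi$, and

$$\operatorname{Re}(p(\delta)e^{-i\varphi})=e^{-X}\cos(Y+\varphi)\le\max\{0,\ e^{-Y\cot\varphi}\cos(Y+\varphi)\}.$$

The derivative of $e^{-Y\cot\varphi}\cos(Y+\varphi)$ has the sign of $-\cos Y$. Its local maxima decrease in size, so its maximum over $Y\ge0$ is attained at $Y=0$ or at $Y=3\pi/2$. The values there are $\cos\varphi$ and $e^{-(3\pi/2)\cot\varphi}\sin\varphi$. The second is the smaller one, because $t\log t<3\pi/2$ for $t=\tan\varphi<3.05$. This proves (13).

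By (4), (12), and (13), each cycle multiplies both $\|r_1\|_*\|r_2\|_*$ and the $*$-norm of the seed residual by at most $q^k$. This gives the first assertion.

For the second, apply Lemma 3.3 to $y_l^j=\log\|r_l^j\|_*$ with $\omega^{\{1,2\}}=(\frac12,\frac12)$ and $\kappa=\frac k2\log(1/q)$. Hypothesis (a) follows from (5) and colinearity. Hypothesis (b) holds because the zeros are bounded and have real part at least $\lambda_{\min}$. □

For part (ii) we use explicit formulas for GMRES on an invariant subspace of dimension $k+1$. Such formulas, and the period-two behavior they imply for a fixed seed, are known; see [9], [1, Theorem 2], and [2, section 10]. What matters here is that the behavior is the same for both seeds.

*Proof of* (ii). Take $b$ in the span of orthonormal eigenvectors for $\lambda_0,\dots,\lambda_k$, and define weights $w_m>0$ with $w_0=1$ as in section 4. Let $\ell_m$ be the Lagrange basis polynomials for these nodes. Put

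$$L_m=|\ell_m(i\tau)|=|\ell_m(-i\tau)|,\qquad\varphi_m=\arg(\lambda_m+i\tau).$$

For $s=\pm i\tau$, the GMRES polynomial minimizes $\sum w_m|p(\lambda_m)|^2$ subject to $\sum\ell_m(s)p(\lambda_m)=1$. By the Cauchy–Schwarz inequality,

$$p(\lambda_m)=\frac{\overline{\ell_m(s)}}{Kw_m},\qquad K=\sum_m\frac{L_m^2}{w_m}.$$

The new weights are $w_m'=L_m^2/(L_0^2w_m)$ for either seed. The weights therefore alternate between $w$ and $w'$, whatever seeds are chosen.

Up to a factor independent of $m$, the number $\ell_m(s)$ is a real multiple of $1/(\lambda_m-s)$. Also $\ell_m(\bar s)=\overline{\ell_m(s)}$. Interpolation thus gives

$$\left|\frac{p(s)}{p(\lambda_0)}\right|=L_0\sum_mw_m',\qquad\left|\frac{p(\bar s)}{p(\lambda_0)}\right|=L_0\Bigl|\sum_mw_m'e^{2i\varphi_m}\Bigr|. \tag{14}$$

Consequently, any two consecutive cycles divide $\|r_1\|\,\|r_2\|$ by $\Phi(w)\Phi(w')$, where

$$\Phi(w)=L_0^2\Bigl(\sum_mw_m\Bigr)\Bigl|\sum_mw_me^{2i\varphi_m}\Bigr|.$$

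This number is positive, since $0<2\varphi_m<\pi$ for all $m$.

Put $\varphi=\arctan(\tau/\delta)$, and fix $B$ with $f_\varphi(B)<1$. With $\Sigma=\sum_{m\ge1}L_m$, choose $w_m=BL_m/\Sigma$ for $m\ge1$. Then

$$\sum_{m\ge1}w_m=B,\qquad\sum_{m\ge1}w_m'=\frac{\Sigma^2}{BL_0^2}.$$

Now let $\Lambda\to\infty$. Uniformly over the admissible nodes, $L_0\to1$ and $\varphi_m\to0$ for $m\ge1$. Since $|\lambda_{m'}-\lambda_m|\ge\lambda_{m'}/2$ for distinct $m,m'\ge1$, we also have

$$L_m=\frac{|\lambda_0+i\tau|}{\lambda_m-\lambda_0}\prod_{m'\ne0,m}\frac{|\lambda_{m'}+i\tau|}{|\lambda_{m'}-\lambda_m|}\to0\qquad(m\ge1).$$

Hence $\Phi(w')=1+o(1)$ and $\Phi(w)=f_{\varphi_0}(B)+o(1)$. As $\varphi\le\varphi_0<\pi/2$, we have $f_{\varphi_0}(B)\le f_\varphi(B)<1$. So $\Phi(w)\Phi(w')<1$ for large $\Lambda$, and the product of the residual norms diverges geometrically.

Finally, (14) shows that $|p(s)/p(\bar s)|$ is at least $1$ and takes at most two values. Each cycle thus decreases the ratio of the seed residual norm to the other one by a bounded factor. Under the largest residual rule, $\log(\|r_1^j\|/\|r_2^j\|)$ therefore stays bounded, and both residuals diverge. □

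The failure in (ii) does not need a specially designed matrix. For the three-point discretization of $-d^2/dx^2$ on $(0,1)$ with Dirichlet conditions, the $m$th eigenvalue tends to $m^2\pi^2$ from below. So (ii) applies on all sufficiently fine meshes whenever $\tau>\tau_*\pi^2$.

Nor is the failure caused by slow convergence of GMRES($k$). In the example, each cycle multiplies the seed residual norm by the same factor,

$$\Bigl(L_0^2\sum_m w_m\sum_m w'_m\Bigr)^{-1/2}=(1+B)^{-1/2}+o(1).$$

Take $B=1$ and $\tau/\delta$ large. Then GMRES($k$), applied to either system alone, roughly halves the residual every two cycles. In the shifted method, the same two cycles multiply the product of the residual norms by about $1/(4\cos\varphi_0)>\tau/(4\delta)$, which can be arbitrarily large.

One may instead drive one system to a small tolerance, remove it, and continue with the other. This terminates. By (14), however, the first system needs at least as many cycles as it would alone, and the second is left with a larger residual than it had at the start. Solving the two systems separately is then at least as fast.

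The obstruction concerns seeds taken from the given family. For (11), the auxiliary system $Ax=b$ is a safe seed. Its GMRES polynomials have positive real zeros, so $|p(\pm i\tau)|\ge p(0)$, and the argument of [5] applies. For general matrices, the largest visual angle below which *some* sequence of seeds from the family always succeeds lies between $\pi/2$ and $2\arctan\tau_*$, by Theorems 3.4 and 5.1. We have not determined its value.
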